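# Alternating Regret for Bandit Convex Optimization: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hait, Li, Luo and Zhang (2025) showed that alternating regret for bounded convex losses can be $o(\sqrt T)$, and the optimal rate is now known to be logarithmic. These results reveal each loss function in full. We consider a learner who sees only the two loss values that it pays, and we determine its minimax rate in $T$ against adversaries of every reaction speed. Suppose that the loss $f_t$ may depend on the actions $x_1,\dots,x_{t-k}$. In every fixed dimension $d\ge2$, the minimax alternating pseudo-regret is $\tilde\Theta(\sqrt T)$ for $k=0$, $\tilde\Theta(T^{1/3})$ for $k=1$, and $\Theta(\log T)$ for every $k\ge2$, including oblivious adversaries. Thus two function values per round suffice for the full-information rate in $T$, and alternation beats $\sqrt T$ even against the usual adaptive bandit adversary. Our upper bounds are polynomial in $d$ and assume only that the losses are convex and bounded.

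## 1 Introduction

Alternating regret charges an online learner twice for each loss function $f_t$: at the action $x_t$ that it currently holds, and at the action $x_{t+1}$ with which it responds. The benchmark is a fixed action, also charged twice. This quantity governs convergence to equilibrium when two players take turns in a game (Wibisono et al., 2022).

Unlike standard regret, alternating regret can be $o(\sqrt T)$ on adversarial sequences. Cevher et al. (2023) proved this for linear losses on the simplex and the ball. Hait et al. (2025) obtained $\tilde O(d^{2/3}T^{1/3})$ for all bounded convex losses using continuous Hedge. Tao and Zheng (2026) and Zhang (2026) then established the minimax rate $\Theta(d\log(1+T/d))$.

All of these algorithms choose $x_{t+1}$ after seeing the whole function $f_t$. A player who observes only its own payoffs must choose $x_{t+1}$ knowing a single number about $f_t$, namely $f_t(x_t)$. Does alternation still help?

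For convex losses there is a specific obstacle. A single value says something about the slope of $f_t$ only if $x_t$ was drawn from a widely spread distribution, and curvature penalizes a wide spread in every round. Linearizing the losses does not help, because it does not preserve alternating regret (Hait et al., 2025, Section 2.1).

**Contributions.** We show that the answer depends on how quickly the adversary reacts. An adversary has *lag* $k$ if $f_t$ depends on the learner's actions only through $x_1,\dots,x_{t-k}$.

| Lag | Lower bound | Upper bound |
|---|---|---|
| $k=0$ | $\Omega(\sqrt T)$ | $O(d^{3/2}\sqrt{T\log T})$ |
| $k=1$ (usual adaptive bandit adversary) | $\Omega(T^{1/3})$ | $O(d^{8}T^{1/3}\log^{2/3}T)$ |
| $k\ge2$, or oblivious | $\Omega(d\log(1+T/d))$ | $O(d^{12}\log T)$ |

The last lower bound is inherited from the full-information problem. We prove the other five bounds.

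- In Section 3, we give one algorithm that attains the upper bounds for $k=1$ and $k\ge2$ under two settings of a parameter. Against an oblivious adversary, it matches the optimal full-information dependence on $T$ using two numbers per round. Against an adaptive adversary, it matches the dependence on $T$ that Hait et al. obtained with full information.
- In Section 4, we give a simple algorithm for $k=0$.
- In Section 5, we prove the lower bounds for $k=0$ and $k=1$. They show that two is exactly the lag at which logarithmic regret becomes possible. With full information, the lag has no effect on the rate.

**Related Work.** Standard regret for bandit convex optimization has been studied since Kleinberg (2004) and Flaxman et al. (2005). Bubeck et al. (2017) obtained $\tilde O(\mathrm{poly}(d)\sqrt T)$ by running continuous exponential weights on surrogate losses, and Bakhtiari et al. (2026) reduced the dimension factor to $d^{3/2}$. Two-point feedback also leads to $\sqrt T$ rates for general convex losses when both points are chosen before either value is seen (Agarwal et al., 2010). Bhaskara et al. (2023) beat $\sqrt T$ in a different model, where the learner probes several actions and pays only for the best.

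Several of our ingredients have precedents. Tilting the action against the previous loss and telescoping a quadratic term is central to Tao and Zheng (2026) and Zhang (2026). Bubeck et al. (2019) bias a bandit learner according to its latest observation. Chiang et al. (2013) and Wang et al. (2026) use gradient predictions to reduce the variance of two-point estimates. Our predictor is a sign-reversed least-mean-squares filter, analyzed in the manner of Cesa-Bianchi et al. (1996). Building cuts from function values goes back to Nemirovski and Yudin (1983), and our spherical gradient identity is that of Flaxman et al. (2005). Section 4 combines the barrier method of Abernethy et al. (2012) with consecutive differences, as in residual feedback (Zhang et al., 2022).

## 2 Preliminaries

**General Notations.** We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis. For a measure $P$, we write $Pf$ or $P[f]$ for $\int f\,dP$. The notation $O(\cdot)$ hides only absolute constants, and a tilde also hides logarithms. Throughout, $T\ge2$ and all maps are measurable.

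### 2.1 Alternating Regret with Bandit Feedback

Let $\mathcal X\subset\mathbb R^d$ be a convex body and let $f_1,\dots,f_T:\mathcal X\to[0,1]$ be convex. The learner first chooses $x_1$. In round $t$, it observes $f_t(x_t)$, chooses $x_{t+1}$, and then observes $f_t(x_{t+1})$. Each action is drawn from a distribution determined by the learner's past actions and observations. Define
$$
\mathrm{Reg}_{\rm Alt}(u)=\sum_{t=1}^T\big(f_t(x_t)+f_t(x_{t+1})-2f_t(u)\big),\qquad
\overline{\mathrm{Reg}}_{\rm Alt}=\sup_{u\in\mathcal X}\mathbb E\,\mathrm{Reg}_{\rm Alt}(u).
$$
All our bounds concern the pseudo-regret $\overline{\mathrm{Reg}}_{\rm Alt}$. For a fixed loss sequence, it equals the expected regret against the best action in hindsight.

An adversary with lag $k$ knows the algorithm and chooses $f_t$ as a function of $x_1,\dots,x_{t-k}$ and independent private randomness. An adversary with lag $k$ also has every smaller lag, and an oblivious adversary has every lag.

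In an alternating game, $f_t=u_1(\cdot,y_t)$, and the two observations are the player's losses at the profiles $(x_t,y_t)$ and $(x_{t+1},y_t)$ that actually occur. An opponent who answers $x_t$ immediately has lag $0$. An opponent who acts on older information has positive lag.

### 2.2 Log-Concave Distributions

A density is *isotropic* if it has mean zero and identity covariance. The following standard facts are proved in Appendix A.

**Lemma 1.** *Let $p\propto e^{-\Psi}$ be an isotropic density on $\mathcal X$, where $\Psi$ is convex and continuous with $\min\Psi=0$.*

*(a) A closed half-space containing a point of norm at most $s$ has mass at least $1/e-s$. In particular, $\mathcal X$ contains the centered ball of radius $1/3$.*

*(b) $\log\mathbb E_p e^{\langle g,x\rangle}=O(|g|^2)$ for $|g|\le1/2$.*

*(c) $\mathbb E_pe^{a\Psi}\le(1-a)^{-d}$ for $0\le a<1$.*

*(d) $|u|\le\Psi(u)+6d$ for all $u\in\mathcal X$.*

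## 3 $o(\sqrt T)$ Alternating Regret from Loss Values

Our main result is the following.

**Theorem 2.** *For every convex body $\mathcal X\subset\mathbb R^d$, Algorithm 2 has the following guarantees.*

*(i) With $\lambda=1$, against any adversary with lag $2$, $\ \overline{\mathrm{Reg}}_{\rm Alt}=O(d^{12}\log T)$.*

*(ii) With $\lambda=\min\{1,d^4(\log T/T)^{1/3}\}$, against any adversary with lag $1$, $\ \overline{\mathrm{Reg}}_{\rm Alt}=O(d^8T^{1/3}\log^{2/3}T)$.*

The algorithm maintains a log-concave density and updates it once per phase. Within a phase, it samples from a few balls and spheres near the mean of this density. The phase ends when their cumulative losses separate, or when the losses have proved hard to predict. In the first case, the learner gains by following the best ball or sphere. In the second, it gains from alternation. Either gain pays for estimating a convex minorant of the phase's total loss, and this minorant is used to update the density.

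Let $K$ be a sufficiently large absolute constant, and set
$$
\Lambda=\frac{K^3d^{10}}{\lambda},\qquad Q=\frac{Kd^3\Lambda}{\lambda},\qquad \eta=\frac1{Kd\Lambda},\qquad \alpha=\frac{\eta\Lambda}{200d},
$$
$$
\gamma=\frac1{24},\qquad \mu=\frac1{16d},\qquad \kappa=\frac{\gamma}{16d},\qquad \beta=\frac1{d\sqrt Q}.
$$
Note that $\sqrt Q=\Lambda/(Kd^{7/2})$. The hidden constants in Lemmas 3–7 do not depend on $K$. To treat both cases together, put $\chi=0$ in case (i) and $\chi=\lambda^2$ in case (ii).

### 3.1 Convex Minorants from Finitely Many Averages

We work in affine coordinates in which the current density is isotropic. Let
$$
c_0=0,\qquad c_{\pm j}=\pm e_j/20\quad(1\le j\le d),\qquad \rho=\frac1{2000\sqrt d}.
$$
Consider the uniform distributions on the ball and on the sphere of radius $\rho$ around each center. Call these $N=4d+2$ distributions $\nu_1,\dots,\nu_N$, and let $P$ be their uniform mixture. By Lemma 1(a), they are supported in $\mathcal X$. A sample $\omega$ from $P$ records both its location $x(\omega)$ and its component $i(\omega)$.

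By symmetry, $P$ has mean zero and covariance $\sigma_P^2I$, with $d\sigma_P^2\ge\frac23\cdot20^{-2}$. Hence $z(\omega)=x(\omega)/\sigma_P$ satisfies
$$
Pz=0,\qquad P[zz^\top]=I,\qquad |z|\le2\sqrt d .
$$

For a bounded function $F$, let $\theta[F]=(A,G)$ be the vector with entries
$$
A_i=\nu_iF-PF,\qquad G_j=\mathbb E_s[F(c_j+\rho s)s],
$$
where $s$ is uniform on the unit sphere. We have $\theta[F]=P[F\phi]$ for the following feature map $\phi$. Its $A_i$ entry is $N\mathbf 1\{i(\omega)=i\}-1$. Its $G_j$ block is $N(x(\omega)-c_j)/\rho$ on the $j$-th sphere component and zero on the others. Thus $P\phi=0$ and $|\phi|\le2N$.

Given any vector $\theta=(A,G)$, write $B_j$ and $S_j$ for the entries of $A$ belonging to the $j$-th ball and sphere. Define
$$
A_{\min}=\min_iA_i,\qquad W=\max_iA_i-A_{\min},
$$
$$
L_j(x)=(d+1)B_j-dS_j+\frac d\rho\langle G_j,x-c_j\rangle,\qquad D=\max_j\,(L_j-L_0)(2c_j)\ge0 .
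$$
We write $W(\theta)$ or $A_{\min}(\theta)$ when the vector needs to be specified.

**Lemma 3.** *Let $F$ be bounded and convex on $\mathcal X$, and compute these quantities from $\theta[F]$.*

*(a) $L_j\le F-PF$ on $\mathcal X$ for every $j$.*

*(b) $|\nabla L_0|\le21\sqrt d\,W$, and $L_0(0)+\frac18\min\{D,W\}\ge A_{\min}+\frac W{12}$.*

*(c) The linear functional $J[F]=-L_0(0)$ satisfies $J[F]\le2W$. If $F$ takes values in $[0,1]$, then $\min_{h\text{ affine}}P[(F-h)^2]\le J[F]\le1$.*

Part (b) will imply that the average of $\max_jL_j$ under the current density exceeds the loss of the best component by a constant fraction of $W$. Part (c) bounds the total nonlinearity of the individual losses in a phase by the spread $W$ of their sum.

### 3.2 One Phase

We number the rounds of a phase from $1$. The action $x_t$ is the location of a sample $\omega_t$ whose density with respect to $P$ is
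$$
w_t(\omega)=(1-\gamma)Nq_{t,i(\omega)}+\gamma\big(1+\kappa\langle m_t,z(\omega)\rangle\big),\qquad
q_{t,i}\propto\exp\Big(-\beta\sum_{s=1}^{t-2}(\hat A_{s-1,i}+\hat A_{s,i})\Big).\tag{1}
$$
Here $q_t$ is a probability vector on the components, and $m_t$ and $\hat A_t$ are defined below. We write $z_t=z(\omega_t)$ and let $\Pi$ be the projection onto the unit ball.

> **Algorithm 1: One phase**
>
> Set $m_1=n_1=0$ and $\hat A_0=0$, and draw $\omega_1$. For $t=1,2,\dots$:
>
> 1. Observe $f_t(x_t)$. Set $v_t=f_t(x_t)z_t/w_t(\omega_t)$ and $m_{t+1}=-(1-\lambda)m_t-\lambda v_t$.
> 2. Draw $\omega_{t+1}$ according to (1), play $x_{t+1}$, and observe $f_t(x_{t+1})$.
> 3. Set $\zeta_t=z_{t+1}-z_t$ and $\Delta_t=f_t(x_{t+1})-f_t(x_t)-\langle n_t,\zeta_t\rangle$.
> 4. Set $n_{t+1}=-\Pi(n_t+\mu\Delta_t\zeta_t)$ and
> $$\hat\theta_t=(\hat A_t,\hat G_t)=\frac{\Delta_t\,\phi(\omega_{t+1})}{w_{t+1}(\omega_{t+1})}+P[\langle n_t,z\rangle\phi].$$
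> 5. Let $\hat\theta=\sum_{s\le t}\hat\theta_s$. If $W(\hat\theta)\ge\Lambda$ or $\sum_{s\le t}\Delta_s^2\ge Q$, declare the phase *complete* and return $\hat\theta$. Also return $\hat\theta$ if the horizon is reached.

The sampling rule is valid by induction. If $|m_t|\le4\sqrt d/\gamma$, then $\kappa|\langle m_t,z\rangle|\le1/2$, so $w_t$ is a density with $\gamma/2\le w_t\le N$. This gives $|v_t|\le4\sqrt d/\gamma$, and hence the same bound for $m_{t+1}$.

Let $\tau$ be the length of the phase. In this subsection, expectations are conditional on the history before the phase and on the adversary's private randomness. Let $b_t=P[f_tz]$ be the least-squares slope of $f_t$, so that $|b_t|\le1$. With $b_0=0$, define
$$
F=\sum_{t\le\tau}f_t,\qquad \ell=\frac12\sum_{t\le\tau}\big(f_t(x_t)+f_t(x_{t+1})\big),\qquad V=\mathbb E\sum_{t\le\tau}|b_{t-1}+b_t|^2 .
$$
From now on, $A_{\min}$ and $W$ without an argument refer to $\theta[F]$, and $\xi=|\hat\theta-\theta[F]|$.

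The next two lemmas show that the tilt $m_t$ earns a multiple of $V$, and that $V$ and $W$ together control the estimation noise.

**Lemma 4.** $\ \mathbb E\sum_{t\le\tau}\langle b_t,m_t+m_{t+1}\rangle\le-\lambda V/6+O(d)(1+\chi\,\mathbb E\tau)$.

**Lemma 5.** $\ \mathbb E\sum_{t\le\tau}\Delta_t^2=O\big(d^2(V+1)+d\,\mathbb EW\big)$.

Lemma 4 is the only place where lags $1$ and $2$ differ. An adversary with lag $2$ has not seen the noise in $v_{t-1}$ when it chooses $f_t$. An adversary with lag $1$ has seen it and can exploit it. For small $\lambda$, however, the sign reversal in step 1 makes old noise almost cancel in the sum $m_t+m_{t+1}$, which is what $f_t$ charges.

Combining the two lemmas gives the guarantee for one phase.

**Lemma 6.** *We have $W(\hat\theta)\le2\Lambda$ surely, $\mathbb E\xi=O(d\sqrt Q)$, and*
$$
\mathbb E[\ell-PF]\le\mathbb E\Big[A_{\min}+\frac W{12}\Big]-\frac\Lambda{48}\Pr(\text{complete})+O\big(d^2\sqrt Q+\chi\,\mathbb E\tau\big).
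$$

### 3.3 Discounted Continuous Hedge

The error in an estimated minorant grows linearly with the distance from the sampled region, and the comparator may be very far away in the current coordinates. We absorb this error by slightly flattening the density after every phase. By Lemma 1(d), flattening gives a distant comparator a bonus that also grows linearly with its distance.

> **Algorithm 2: Discounted continuous Hedge over phases**
>
> Let $p$ be uniform on $\mathcal X$. While rounds remain:
>
> 1. Choose affine coordinates in which $p$ is isotropic, and run Algorithm 1 to obtain $\hat\theta$.
> 2. Let $\hat L_j$ be the functions $L_j$ computed from $\hat\theta$. Project the slope of $\hat L_0$ onto the ball of radius $42\sqrt d\Lambda$, keeping $\hat L_0(0)$ fixed. Set $\hat L=\max_j\hat L_j$.
> 3. Replace $p$ by $p^+\propto p^{1-\alpha}e^{-\eta\hat L}$.
> 4. Spend one transition round, whose observations are discarded and whose new action is the first action of the next phase.

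The density remains log-concave. Let $\Phi=-\log(p\cdot\mathrm{vol}(\mathcal X))$, which does not depend on the coordinates. Define $\Phi^+$ from $p^+$ in the same way, and let $\Psi=\Phi-\min\Phi$.

**Lemma 7.** *There is an absolute constant $C$ such that, in every phase and for every $u\in\mathcal X$,*
$$
\frac{\Phi^+(u)-\Phi(u)}\eta\le F(u)-PF-A_{\min}-\frac W{12}+\Big(Cd^{3/2}\xi-\frac\Lambda{200d}\Big)\Psi(u)+Cd^{5/2}\xi+\frac{C\Lambda}K+\frac\Lambda{100}.
$$

Lemmas 3–7 are proved in Appendix B.

**Proof of Theorem 2.** Fix $u\in\mathcal X$ and condition on the history before a phase, which determines $\Psi(u)\ge0$. Lemma 6 gives $\mathbb E\xi=O(\Lambda/(Kd^{5/2}))$. For large $K$, the coefficient of $\Psi(u)$ in Lemma 7 therefore has negative expectation. Adding Lemmas 6 and 7 gives
$$
\begin{aligned}
\mathbb E\Big[\ell+1-F(u)+\frac{\Phi^+(u)-\Phi(u)}\eta\Big]
&\le-\frac\Lambda{48}\Pr(\text{complete})+\frac\Lambda{100}+O\Big(\frac\Lambda K+\chi\,\mathbb E\tau\Big)\\
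&\le\frac\Lambda{48}\Pr(\text{not complete})+O(\chi\,\mathbb E\tau).
\end{aligned}
$$
The added $1$ covers half the regret of the transition round.

There are at most $T$ phases, only the last can be incomplete, and $\Phi$ is initially zero. Summing over phases yields
$$
\tfrac12\mathbb E\,\mathrm{Reg}_{\rm Alt}(u)\le-\frac{\mathbb E\,\Phi_{\rm final}(u)}\eta+O(\Lambda+\chi T).
$$
Given $u^\star\in\mathcal X$, average this inequality over $u\in\mathcal X'=(1-\frac1T)u^\star+\frac1T\mathcal X$. By Jensen's inequality, the average of $-\Phi_{\rm final}$ is at most $\log(\mathrm{vol}(\mathcal X)/\mathrm{vol}(\mathcal X'))=d\log T$. By convexity, $f_t(u)\le f_t(u^\star)+1/T$ on $\mathcal X'$. With $K$ now fixed,
$$
\overline{\mathrm{Reg}}_{\rm Alt}=O\Big(\frac{d\log T}\eta+\Lambda+\chi T\Big)=O\Big(\frac{d^{12}\log T}\lambda+\chi T\Big).
$$
This proves (i), and it proves (ii) when $\lambda<1$. If $\lambda=1$ in case (ii), then $d^8T^{1/3}\log^{2/3}T\ge T$ and the claim is trivial. ∎

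## 4 Another Algorithm for Adversaries without Lag

An adversary with lag $0$ sees $x_t$ and can punish any large random perturbation. It does not see $x_{t+1}$, however, so a small perturbation still gives an unbiased gradient estimate.

Let $\psi$ be an $O(d)$-self-concordant barrier for $\mathcal X$, and write $\|h\|_y^2=h^\top\nabla^2\psi(y)h$. We use three standard properties (Nesterov and Nemirovskii, 1994).

- The unit $\|\cdot\|_y$-ball around $y$ lies in $\mathcal X$.
- If $\|y'-y\|_y\le1/2$, then $\|\cdot\|_{y'}\le2\|\cdot\|_y$.
- For $y_1=\arg\min\psi$ and $u'=(1-\frac1T)u+\frac1Ty_1$, we have $\psi(u')-\psi(y_1)=O(d\log T)$.

> **Algorithm 3: Barrier FTRL with consecutive differences**
>
> Set $\delta=\min\{1/8,\sqrt{d\log T/T}\}$, $\eta_0=\delta/(20d)$, and $x_1=y_1$. In round $t$:
>
> 1. Let $y_t=\arg\min_y\{\eta_0\sum_{s<t}\langle\hat g_s,y\rangle+\psi(y)\}$ and $H_t=\nabla^2\psi(y_t)$.
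> 2. Play $x_{t+1}=y_t+\delta H_t^{-1/2}s_t$, with $s_t$ uniform on the unit sphere.
> 3. Set $\hat g_t=\frac d\delta\big(f_t(x_{t+1})-f_t(x_t)\big)H_t^{1/2}s_t$.

**Theorem 8.** *Against any adversary with lag $0$, Algorithm 3 has $\overline{\mathrm{Reg}}_{\rm Alt}=O(d^{3/2}\sqrt{T\log T})$.*

**Proof.** Write $\|\cdot\|_t=\|\cdot\|_{y_t}$, with dual norm $\|\cdot\|_t^*$. Abernethy et al. (2012) show that, as long as $\eta_0\|\hat g_t\|_t^*\le1/4$,
$$
\|y_{t+1}-y_t\|_t\le2\eta_0\|\hat g_t\|^*_t,\qquad
\sum_t\langle\hat g_t,y_t-u'\rangle\le\frac{\psi(u')-\psi(y_1)}{\eta_0}+2\eta_0\sum_t(\|\hat g_t\|_t^*)^2 .
$$
Since $f_t$ is convex with values in $[0,1]$, it is $2$-Lipschitz for $\|\cdot\|_t$ within distance $1/2$ of $y_t$.

We claim that $\|x_t-y_t\|_t\le4\delta$, which holds for $t=1$. If it holds for $t$, then $|f_t(x_{t+1})-f_t(x_t)|\le10\delta$. Hence $\|\hat g_t\|_t^*\le10d$ and $\|y_{t+1}-y_t\|_t\le\delta$. It follows that $\|x_{t+1}-y_{t+1}\|_{t+1}\le2(\delta+\delta)$, as claimed.

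Let $Y$ be uniform on the $\|\cdot\|_t$-ball of radius $\delta$ around $y_t$. The direction $s_t$ is independent of $f_t$ and the past. By the divergence theorem, $\hat g_t$ has conditional mean $g_t=\mathbb E_Y\nabla f_t(Y)$. Averaging the tangent inequality at $Y$ gives
$$
f_t(u')\ge f_t(y_t)-2\delta+\langle g_t,u'-y_t\rangle .
$$
Also $f_t(x_t)+f_t(x_{t+1})\le2f_t(y_t)+10\delta$ and $f_t(u')\le f_t(u)+1/T$. The expected regret is therefore
$$
O\big(\delta T+d\log T/\eta_0+\eta_0d^2T\big)=O\big(\delta dT+d^2\log T/\delta\big).
$$
This proves the theorem if $\delta<1/8$. Otherwise the trivial bound $2T$ suffices. ∎

## 5 Alternating Regret Lower Bounds

For every $d\ge2$, there is a convex body in $\mathbb R^d$ on which an oblivious adversary forces $\Omega(d\log(1+T/d))$ alternating regret, even with full information (Tao and Zheng, 2026; Zhang, 2026). The dependence on $T$ in Theorem 2(i) is therefore optimal. The other two rates are optimal up to logarithmic factors.

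**Theorem 9.** *Fix any convex body, any learner, and any $T$ larger than an absolute constant.*

*(i) Some adversary with lag $0$ forces $\overline{\mathrm{Reg}}_{\rm Alt}=\Omega(\sqrt T)$.*

*(ii) Some adversary with lag $1$ forces $\overline{\mathrm{Reg}}_{\rm Alt}=\Omega(T^{1/3})$.*

*Both adversaries use only affine losses.*

The proof is in Appendix C. With lag $0$, the adversary shifts each loss so that the first observation is constant.

With lag $1$, it hides a slope of size $\sigma$ beneath a random shift. A small bias in this slope costs the learner about $\sigma\sqrt T$. A learner that moves its mean action by $\varepsilon$ in response to the first observation recovers at most about $\sigma^2\varepsilon$ per round. The adversary also adds a term that charges about $\varepsilon^2$ for such a move and telescopes for every fixed comparator. The learner's net gain is then $O(\sigma^4)$ per round, and $\sigma\approx T^{-1/6}$ gives the bound.

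## 6 Conclusion and Open Problems

For bounded convex losses, the advantage of alternation survives bandit feedback exactly when the adversary has positive lag, and logarithmic regret is possible exactly when the lag is at least two. We have not optimized the powers of $d$, and logarithmic gaps remain for lags $0$ and $1$. High-probability versions of the upper bounds are also open.

Algorithm 2 itself reacts immediately, so two copies of it have lag $0$ with respect to each other, and Theorem 2 does not apply to self-play. Theorem 9(i) shows that a worst-case bound against immediately reacting opponents cannot give acceleration. Finding natural payoff-based alternating dynamics that converge quickly by using the structure of the game is an open problem.

## Appendix A: Omitted Details in Section 2

**Proof of Lemma 1.** Every marginal $Z$ of $p$ in a unit direction is log-concave with mean $0$ and variance $1$. Such a variable has density at most $1$ and satisfies $\Pr(Z\ge0)\ge1/e$ and $\Pr(|Z|\ge s)\le e^{1-s}$ (Lovász and Vempala, 2007, Section 5).

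(a) The half-space contains an event $\{Z\ge s\}$, whose probability is at least $1/e-s$. A point outside $\mathcal X$ lies in a closed half-space disjoint from $\mathcal X$, so its norm is at least $1/e>1/3$.

(b) For $|s|\le1/2$, the tail bound gives $\mathbb Ee^{sZ}\le1+s^2\,\mathbb E[Z^2e^{|Z|/2}]=1+O(s^2)$.

(c) Let $x^\star$ minimize $\Psi$. Then $\Psi((1-a)x+ax^\star)\le(1-a)\Psi(x)$. A change of variables gives $\int_{\mathcal X}e^{-(1-a)\Psi}\le(1-a)^{-d}\int_{\mathcal X}e^{-\Psi}$.

(d) Let $u\ne0$ and $Z=\langle x,u\rangle/|u|$. The map $x\mapsto(x+u)/2$ sends $\mathcal X\cap\{Z\ge0\}$ into $\mathcal X\cap\{Z\ge|u|/2\}$. Since $\Psi\ge0$, we have $\Psi((x+u)/2)\le\Psi(x)+\Psi(u)/2$. Therefore
$$
e^{1-|u|/2}\ge\Pr(Z\ge|u|/2)\ge2^{-d}e^{-\Psi(u)/2}e^{-1}.
$$
Taking logarithms gives $|u|\le\Psi(u)+4+2d\log2\le\Psi(u)+6d$. ∎

## Appendix B: Omitted Details in Section 3

### B.1 Proof of Lemma 3

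Subtracting a constant, assume $PF=0$. Let $\mathcal T_y(x)=F(y)+\langle\nabla F(y),x-y\rangle$ be the tangent at $y$. It exists for almost every $y$ and satisfies $\mathcal T_y\le F$ on $\mathcal X$. Let $U$ be uniform on the centered ball of radius $\rho$. The divergence theorem gives
$$
\mathbb E\nabla F(c_j+U)=\frac d\rho G_j,\qquad \mathbb E\langle\nabla F(c_j+U),U\rangle=d(S_j-B_j).\tag{2}
$$
Hence $L_j=\mathbb E\,\mathcal T_{c_j+U}$, which proves (a).

**Preliminary estimates.** Jensen's inequality gives $F(c_j)\le B_j$. By (2) and convexity, $d(S_j-B_j)\ge B_j-F(c_j)$. Thus $F(c_j)\le B_j\le S_j$.

Let $M=\max_iA_i$. The convex hull of the centers contains the centered ball of radius $100\rho$, so $F\le M$ on that ball. Also $S_0\le\max_{j\ne0}F(c_j)$, so $M=S_{j^*}$ for some $j^*\ne0$. Put $\varepsilon=(M-F(0))/100\ge0$. By convexity,
$$
F(x)\le F(0)+\varepsilon|x|/\rho\qquad\text{for }|x|\le100\rho.\tag{3}
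$$
In particular, $A_{\min}\le B_0\le F(0)+\varepsilon$, which gives $\varepsilon\le W/99$.

Since $\mathcal T_U(0)=2F(U)-\mathcal T_U(2U)\ge2F(U)-F(2U)$, (3) implies
$$
L_0(0)\ge F(0)-2\varepsilon\ge A_{\min}-W/33.\tag{4}
$$

**Part (b).** We have $L_0\le M$ on the centered ball of radius $100\rho=1/(20\sqrt d)$. By (4), $|\nabla L_0|\le20\sqrt d\cdot102\varepsilon\le21\sqrt d\,W$.

For $y=c_j+U$,
$$
\mathcal T_y(2c_j)+\mathcal T_y(4U)=2F(y)+2\langle\nabla F(y),U\rangle .
$$
Use $\mathcal T_y(4U)\le F(4U)\le F(0)+4\varepsilon$ and average. By (2),
$$
L_j(2c_j)\ge2B_j+2d(S_j-B_j)-F(0)-4\varepsilon\ge2S_j-F(0)-4\varepsilon .
$$
Now average $(L_j-L_0)(2c_j)$ over $j=\pm j^*$. The slope of $L_0$ cancels, and (4) gives
$$
D\ge M+A_{\min}-F(0)-4\varepsilon-L_0(0)\ge M+A_{\min}-2L_0(0)-6\varepsilon .
$$
Let $a=L_0(0)-A_{\min}$. We have shown that $D+2a\ge\frac{31}{33}W$ and $a\ge-\frac1{33}W$. Consequently,
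$$
a+\frac D8=\frac{D+2a}8+\frac{3a}4\ge\frac{25}{264}W,\qquad a+\frac W8\ge\frac{25}{264}W .
$$
Since $25/264>1/12$, this proves (b).

**Part (c).** The entries of $A$ sum to zero, so $A_{\min}\ge-W$. Then (4) gives $J[F]\le2W$.

If the range of $F$ has length at most $1$, then Lemma 1(a) implies that $F$ is $4$-Lipschitz on the centered ball of radius $1/12$. For $x$ in the support of $P$, this gives $0\le F(x)-L_0(x)\le8\,\mathbb E|x-U|\le1$. Since $P$ has mean zero,
$$
P[(F-L_0)^2]\le P[F-L_0]=J[F]\le1.\qquad∎
$$

### B.2 Conventions for One Phase

Let $\mathcal G_t$ be generated by the history before the phase, the adversary's private randomness, and $\omega_1,\dots,\omega_t$. Put $\mathcal G_{-1}=\mathcal G_0$. Then:

- $w_t$, $q_t$, $m_t$ and $f_t$ are $\mathcal G_{t-1}$-measurable;
- in case (i), $f_t$ is also $\mathcal G_{t-2}$-measurable;
- $n_t$ and the event $\{\tau\ge t\}$ are $\mathcal G_t$-measurable.

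Importance weighting and $P\phi=0$ give
$$
\mathbb E[v_t\mid\mathcal G_{t-1}]=b_t,\qquad \mathbb E[\hat\theta_t\mid\mathcal G_t]=\theta[f_t].\tag{5}
$$

For the analysis, continue the phase hypothetically beyond $\tau$, with zero losses after the horizon. Since $\{t\le\tau+2\}\in\mathcal G_{t-2}$, we can sum up to $\tau+2$ and remove the last two terms. This shows that
$$
|Z_t|\le M\ \text{ and }\ \mathbb E[Z_t\mid\mathcal G_{t-2}]\le0\ \text{ for all }t\quad\Longrightarrow\quad\mathbb E\sum_{t\le\tau}Z_t\le2M.\tag{6}
$$
By the tower property, it suffices to check the hypothesis conditionally on $\mathcal G_{t-1}$ or $\mathcal G_t$.

### B.3 Proof of Lemma 4

Let $R=4\sqrt d/\gamma$, so that $|m_t|,|v_t|\le R$.

**Case (i).** Here $m_t+m_{t+1}=-(v_{t-1}+v_t)$, with $v_0=0$. Since $b_t$ is $\mathcal G_{t-2}$-measurable, (5) gives
$$
\mathbb E[\langle b_t,m_t+m_{t+1}\rangle\mid\mathcal G_{t-2}]=-\langle b_t,b_{t-1}+b_t\rangle .
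$$
Moreover,
$$
\sum_{t\le\tau}\langle b_t,b_{t-1}+b_t\rangle=\frac12\sum_{t\le\tau}|b_{t-1}+b_t|^2+\frac12|b_\tau|^2 .
$$
By (6), the expected sum in the lemma is at most $-V/2+O(R)$.

**Case (ii).** Let $h_t=b_t-m_t$, which is $\mathcal G_{t-1}$-measurable. Since $m_t+m_{t+1}=-\lambda(v_t-m_t)$,
$$
\langle b_t,m_t+m_{t+1}\rangle=-\lambda\langle h_t,v_t-m_t\rangle+\frac{|m_t|^2-|m_{t+1}|^2}2+\frac{\lambda^2}2|v_t-m_t|^2 .
$$
By (5), the first term has conditional mean $-\lambda|h_t|^2$. The second telescopes to a nonpositive number, and the third is at most $2\lambda^2R^2$. By (6), the expected sum is at most
$$
-\lambda\,\mathbb E\sum_{t\le\tau}|h_t|^2+O(R^2)(1+\lambda^2\mathbb E\tau).
$$
Finally, with $h_0=m_0=0$, we have $b_{t-1}+b_t=h_{t-1}+h_t+(m_{t-1}+m_t)$ and $|m_{t-1}+m_t|\le2\lambda R$. Hence
$$
V\le6\,\mathbb E\sum_{t\le\tau}|h_t|^2+12\lambda^2R^2\,\mathbb E\tau .
$$
Substituting this inequality proves the lemma. ∎

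### B.4 Proof of Lemma 5

Let $r_t=f_t-Pf_t-\langle b_t,z\rangle$ be the least-squares residual. On the support of $P$ we have $r_t^2=O(d)$, and Lemma 3(c) gives $P[r_t^2]\le J[f_t]\le1$. Let $\varrho_t=r_t(x_{t+1})-r_t(x_t)$. Using $w_t\le N$, (6), and the linearity of $J$,
$$
\mathbb E\sum_{t\le\tau}\varrho_t^2\le4N\,\mathbb EJ[F]+O(d)=O(d\,\mathbb EW+d).\tag{7}
$$

Put $a_t=b_t-n_t$. Then $|a_t|\le2$ and $\Delta_t=\langle a_t,\zeta_t\rangle+\varrho_t$. Since $\Pi b_t=b_t$ and $\mu|\zeta_t|^2\le1$,
$$
|b_t+n_{t+1}|^2\le|a_t-\mu\Delta_t\zeta_t|^2\le|a_t|^2-\mu\langle a_t,\zeta_t\rangle^2+\mu\varrho_t^2 .
$$
Let $\epsilon=\gamma\mu/4$. From $a_{t+1}=(b_t+b_{t+1})-(b_t+n_{t+1})$ we obtain
$$
(1-\epsilon)|a_{t+1}|^2\le|b_t+n_{t+1}|^2+\frac{|b_t+b_{t+1}|^2}\epsilon .
$$
Combine the last two displays and sum over $t\le\tau$. This gives
$$
\mu\,\mathbb E\sum_{t\le\tau}\langle a_t,\zeta_t\rangle^2\le\epsilon\,\mathbb E\sum_{t\le\tau}|a_t|^2+\mu\,\mathbb E\sum_{t\le\tau}\varrho_t^2+\frac{V+4}\epsilon+4.\tag{8}
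$$
Since $w_{t+1}\ge\gamma/2$ and $z$ is isotropic under $P$,
$$
\mathbb E[\langle a_t,\zeta_t\rangle^2\mid\mathcal G_t]\ge\frac\gamma2P[\langle a_t,z-z_t\rangle^2]\ge\frac\gamma2|a_t|^2 .
$$
The first term on the right of (8) is therefore at most half the left side. It follows that
$$
\mathbb E\sum_{t\le\tau}\langle a_t,\zeta_t\rangle^2\le2\,\mathbb E\sum_{t\le\tau}\varrho_t^2+O(d^2)(V+1).
$$
The lemma follows from (7) and $\Delta_t^2\le2\langle a_t,\zeta_t\rangle^2+2\varrho_t^2$. ∎

### B.5 Proof of Lemma 6

**Estimation.** We have $|\Delta_t|\le5\sqrt d$ and $|\hat\theta_t|=O(d^{3/2})$. For large $K$, the stopping rule therefore ensures $W(\hat\theta)\le2\Lambda$ and $\sum_{t\le\tau}\Delta_t^2\le2Q$.

By (5), $\hat\theta-\theta[F]$ is a stopped martingale. Only the first term of $\hat\theta_t$ is random given $\mathcal G_t$, and its norm is $O(d)|\Delta_t|$. Hence $\mathbb E\xi^2=O(d^2Q)$.

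**The Hedge weights.** Let $Y_t=\hat A_{t-1}+\hat A_t$ for $t\le\tau$, and let $Y_{\tau+1}=\hat A_\tau$. The update of $n_t$ gives $|n_{t-1}+n_t|\le\mu|\Delta_{t-1}||\zeta_{t-1}|\le|\Delta_{t-1}|$. Hence
$$
\|Y_t\|_\infty=O(d)(|\Delta_{t-1}|+|\Delta_t|)\qquad(2\le t\le\tau).
$$
The two end terms are $O(d^{3/2})$, so $\sum_t\|Y_t\|_\infty^2=O(d^2Q)$.

Consider the potential $\Gamma(y)=-\frac1\beta\log\big(\frac1N\sum_ie^{-\beta y_i}\big)$. Its gradient is $\beta$-Lipschitz from $\ell_\infty$ to $\ell_1$, and $q_t=\nabla\Gamma(\sum_{s\le t-2}Y_s)$. By the mean value theorem,
$$
\langle q_t,Y_t\rangle\le\Gamma\Big(\sum_{s\le t}Y_s\Big)-\Gamma\Big(\sum_{s<t}Y_s\Big)+\beta\big(\|Y_{t-1}\|_\infty+\|Y_t\|_\infty\big)\|Y_t\|_\infty ,
$$
where $Y_0=0$. Since $\Gamma(0)=0$ and $\Gamma(y)\le\min_iy_i+(\log N)/\beta$, summation gives
$$
\sum_{t\le\tau}\langle q_t+q_{t+1},\hat A_t\rangle=\sum_{t\le\tau+1}\langle q_t,Y_t\rangle\le2A_{\min}(\hat\theta)+O(d^2\sqrt Q).\tag{9}
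$$

**The loss.** The mean of $f_t(x_t)$ given $\mathcal G_{t-1}$ is $P[w_tf_t]$, and the mean of $f_t(x_{t+1})$ given $\mathcal G_t$ is $P[w_{t+1}f_t]$. Both $q_t$ and $q_{t+1}$ are $\mathcal G_t$-measurable. By (1), (5) and (6),
$$
2\,\mathbb E[\ell-PF]\le(1-\gamma)\,\mathbb E\sum_{t\le\tau}\langle q_t+q_{t+1},\hat A_t\rangle+\gamma\kappa\,\mathbb E\sum_{t\le\tau}\langle b_t,m_t+m_{t+1}\rangle+O(1).
$$
Apply (9) and Lemma 4, together with $A_{\min}(\hat\theta)\le A_{\min}+\xi$ and $(1-\gamma)A_{\min}\le A_{\min}+W/24$. For an absolute constant $c>0$, we get
$$
\mathbb E[\ell-PF]\le\mathbb E\Big[A_{\min}+\frac W{12}\Big]-\Big(\frac{\mathbb EW}{24}+\frac{c\lambda V}d\Big)+O(d^2\sqrt Q+\chi\,\mathbb E\tau).\tag{10}
$$

**The gain of a complete phase.** The stopping rule gives
$$
\Lambda\mathbf 1\{\text{complete}\}\le W+2\xi+\frac\Lambda Q\sum_{t\le\tau}\Delta_t^2 .
$$
Since $\Lambda/Q=\lambda/(Kd^3)$, Lemma 5 implies
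$$
\Lambda\Pr(\text{complete})\le\mathbb EW+O\Big(\frac1K\Big)\Big(\mathbb EW+\frac{\lambda V}d\Big)+O(d\sqrt Q).
$$
For large $K$, this is at most $48\big(\mathbb EW/24+c\lambda V/d\big)+O(d\sqrt Q)$. Substituting into (10) completes the proof. ∎

### B.6 Proof of Lemma 7

Let $L_j$ and $D$ be computed from $\theta[F]$. By Lemmas 3(b) and 6, $|\nabla L_0|\le21\sqrt d\,(2\Lambda+2\xi)$. The projection in Algorithm 2 therefore adds at most $42\sqrt d\,\xi$ to the error in this slope. Since $d/\rho=O(d^{3/2})$,
$$
|\hat L_j(x)-L_j(x)|=O(d^{3/2})\,\xi\,(1+|x|)\qquad\text{for all }j\text{ and }x.\tag{11}
$$
Lemmas 3(a) and 1(d) now give
$$
\hat L(u)\le F(u)-PF+O(d^{3/2})\,\xi\,(\Psi(u)+d).\tag{12}
$$

The update of the density can be written as
$$
\Phi^+-\Phi=\eta\hat L-\alpha\Psi+\log Z,\qquad Z=\mathbb E_pe^{\alpha\Psi-\eta\hat L}.\tag{13}
$$
To bound $Z$, let $j$ attain $\hat D=\max_j(\hat L_j-\hat L_0)(2c_j)$, and put $D'=\min\{\hat D,W(\hat\theta)\}\in[0,2\Lambda]$. The set $H=\{\hat L_j-\hat L_0\ge\hat D\}$ is a closed half-space or all of $\mathbb R^d$, and it contains $2c_j$. By Lemma 1(a), its mass is at least $1/e-1/10>1/4$.

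We have $\hat L\ge\hat L_0+D'\mathbf 1_H$. Hölder's inequality gives
$$
\log Z\le-\eta\hat L_0(0)+\frac13\log\mathbb E_pe^{3\alpha\Psi}+\frac13\log\mathbb E_pe^{-3\eta\langle\nabla\hat L_0,x\rangle}+\frac13\log\mathbb E_pe^{-3\eta D'\mathbf 1_H}.
$$
For large $K$, we have $3\alpha\le1/2$, $3\eta|\nabla\hat L_0|\le1/2$ and $3\eta D'\le1$. The last three terms are then bounded as follows.

- By Lemma 1(c), the first is at most $2\alpha d=\eta\Lambda/100$.
- By Lemma 1(b), the second is $O(\eta^2d\Lambda^2)=O(\eta\Lambda/K)$.
- The third is at most $-\frac1{12}(1-e^{-3\eta D'})\le-\eta D'/8$.

By (11) and Lemma 3(b),
$$
\hat L_0(0)+\frac{D'}8\ge L_0(0)+\frac18\min\{D,W\}-O(d^{3/2})\xi\ge A_{\min}+\frac W{12}-O(d^{3/2})\xi .
$$
Therefore
$$
\frac{\log Z}\eta\le-A_{\min}-\frac W{12}+O\Big(d^{3/2}\xi+\frac\Lambda K\Big)+\frac\Lambda{100}.
$$
Substitute this bound and (12) into (13), and use $\alpha/\eta=\Lambda/(200d)$. ∎

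## Appendix C: Omitted Details in Section 5

**Proof of Theorem 9.** Let $s$ be an affine map of $\mathcal X$ onto $[-1,1]$. Draw a uniform sign $v$, and choose $u_v\in\mathcal X$ with $s(u_v)=-v$. Given $v$, let $\epsilon_1,\dots,\epsilon_T$ be independent signs with mean $\delta v$, where $\delta=1/(4\sqrt T)$.

The two conditional laws of this sequence have relative entropy $T\delta\log\frac{1+\delta}{1-\delta}\le3/16$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
$$
|\mathbb E[vY]|\le1/2\tag{14}
$$
for every $Y\in[-1,1]$ that depends on $v$ only through these signs. In each part, we bound $\mathbb E\,\mathrm{Reg}_{\rm Alt}(u_v)$ from below. The same bound then holds for one fixed value of $v$.

**(i) Lag $0$.** Let
$$
f_t(x)=\frac12+\frac14\epsilon_t\big(s(x)-s(x_t)\big).
$$
The first observation is always $1/2$. Given $v$, the pair $(x_t,x_{t+1})$ is therefore independent of $\epsilon_t$. By (14),
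$$
\mathbb E\,\mathrm{Reg}_{\rm Alt}(u_v)=\frac\delta4\sum_{t=1}^T\mathbb E\big[v\,(s(x_t)+s(x_{t+1}))+2\big]\ge\frac{\delta T}4=\frac{\sqrt T}{16}.
$$

**(ii) Lag $1$.** Let $p_t$ be the mean of $s$ under the distribution from which the learner draws $x_t$, and put $p_0=0$. This distribution is determined by $x_1,\dots,x_{t-1}$ and by values of earlier losses at those points. An adversary with lag $1$ can therefore compute $p_t$.

Let $U_1,\dots,U_T$ be independent of each other and of the signs, with density $h(y)=8\cos^2(4\pi y)$ on $[-1/8,1/8]$. For $\sigma\le1/4$, define
$$
f_t(x)=\frac12+U_t+\Big(\sigma\epsilon_t+\frac{p_t-p_{t-1}}{16}\Big)s(x)\in[0,1].
$$
Averaging over the learner's draws gives
$$
\mathbb E\,\mathrm{Reg}_{\rm Alt}(u_v)=\mathbb E\sum_{t=1}^T\Big(\sigma\epsilon_t+\frac{p_t-p_{t-1}}{16}\Big)(p_t+p_{t+1}+2v).
$$
Put $Y_t=p_{t+1}-p_{t-1}$. Expanding and telescoping,
$$
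\sum_{t=1}^T(p_t-p_{t-1})(p_t+p_{t+1}+2v)=\sum_{t=1}^T(p_t^2-p_{t-1}p_{t+1})+O(1)=\frac12\sum_{t=1}^TY_t^2+O(1).
$$

Write $\epsilon_t=\delta v+\tilde\epsilon_t$. By (14), the part $\delta v$ contributes at least $\sigma\delta$ per round. The variable $\tilde\epsilon_t$ is uncorrelated with $v$, $p_{t-1}$ and $p_t$. Thus
$$
\mathbb E\,\mathrm{Reg}_{\rm Alt}(u_v)\ge\sigma\delta T+\sum_{t=1}^T\mathbb E\Big[\frac{Y_t^2}{32}+\sigma\tilde\epsilon_tY_t\Big]-O(1).\tag{15}
$$

Let $\mathcal H_t$ be generated by $v$, the actions $x_1,\dots,x_t$, and the pairs $(U_j,\epsilon_j)$ for $j<t$. Define $M_t=\mathbb E[\tilde\epsilon_t\mid\mathcal H_t,f_t(x_t)]$. The variable $Y_t$ is determined by $\mathcal H_t$ and $f_t(x_t)$. Completing the square shows that the $t$-th summand in (15) is at least $-8\sigma^2\,\mathbb EM_t^2$.

Given $\mathcal H_t$, the observation $f_t(x_t)$ is a known shift of $U_t+\sigma\epsilon_ts(x_t)$. The latter has density $h_\pm=h(\cdot\mp\sigma s(x_t))$ when $\epsilon_t=\pm1$, and these two cases have probabilities $\pi_\pm\in[1/4,3/4]$. By Bayes' rule,
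$$
M_t=\frac{2\pi_+\pi_-(h_+-h_-)}{\pi_+h_++\pi_-h_-},
$$
evaluated at $U_t+\sigma\epsilon_ts(x_t)$. Hence
$$
\mathbb E[M_t^2\mid\mathcal H_t]\le\int\frac{(h_+-h_-)^2}{h_++h_-}\le2\int\big(\sqrt{h_+}-\sqrt{h_-}\big)^2=O(\sigma^2),
$$
because $\sqrt h$ is Lipschitz on $\mathbb R$ and compactly supported.

Substituting into (15) gives
$$
\mathbb E\,\mathrm{Reg}_{\rm Alt}(u_v)\ge\frac{\sigma\sqrt T}4-O(\sigma^4T+1).
$$
Taking $\sigma=cT^{-1/6}$ for a sufficiently small absolute constant $c>0$ gives $\Omega(T^{1/3})$. ∎
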